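\documentclass[11pt,reqno]{amsart}
\usepackage{amsthm,amssymb,amsfonts,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{On the Number of Complex Inversions in Quaternion Matrix Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the optimality theorem of Chen, Uhlmann
and Ye for the Frobenius inversion of quaternion matrices. For each size $n\ge 2$,
a fixed sequence of complex matrix additions, multiplications, scalings,
conjugations and inversions that computes
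$(Z_1+Z_2\overline{Z_1}^{-1}\overline{Z_2})^{-1}$ wherever this expression is
defined contains at least one addition and two inversions. The proof uses one
family of $2\times 2$ matrices and the leading coefficient of one determinant.
It replaces an argument whose key lemma fails over the complex numbers. We also
show that one inversion is enough if $n=1$, or if the algorithm may both depend
on $n$ and break down on a nowhere dense set of inputs.
\end{abstract}

\maketitle

\section{Introduction}
Hamilton's quaternions $\mathbb{H}$ are a standard tool for describing rotations
\cite{Shoemake}, and matrices over $\mathbb{H}$ have a well-developed linear
algebra \cite{Zhang}. A quaternion matrix can be stored as a pair of complex
matrices of the same size. It is therefore natural to measure the cost of a
quaternion matrix operation by the complex matrix operations that it calls.

This paper concerns inversion. Chen, Uhlmann and Ye \cite{CUY} gave an algorithm
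that inverts a quaternion matrix with two complex inversions. Their optimality
theorem \cite[Theorem~4.4]{CUY} states that one inversion is not enough, however
many additions, multiplications, scalings and conjugations are allowed. We prove
this for each size $n\ge 2$, for branch-free algorithms that succeed wherever the
inversion formula of \cite{CUY} is defined. The idea is that an algorithm with one
inversion which runs on the identity matrix must also run on some singular
quaternion matrix. Its output stays bounded near that matrix, while the correct
answer does not.

The paper is arranged as follows. We first review earlier work and recall the
inversion formula. Section~\ref{sec:inverting} then describes the model of
computation and contains the whole proof. Section~\ref{sec:comparison}, on which
the proof does not depend, compares it with the original argument and examines
the hypotheses.

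\section{Background}
The identity
\[
(A+iB)^{-1}=(I_n-iA^{-1}B)(A+BA^{-1}B)^{-1},
\]
attributed to Frobenius, inverts a complex matrix with invertible real part by
means of two real inversions. Dai, Lim and Ye \cite{DLY} studied it over an
arbitrary quadratic field extension, and argued by power series that two
inversions over the base field are necessary \cite[Theorem~2.5]{DLY}. The argument
in \cite{CUY} reduces the quaternion problem to a statement of this kind over
$\mathbb{C}$. We keep the first step of both arguments, which is to write the
inverted matrix as a noncommutative polynomial in the input.

The closest result in algebra is due to Reutenauer \cite[Theorem~2.1]{Reutenauer}
(see also \cite[Theorem~4.1]{HS}). In the free skew field, each entry of the
inverse of an $m\times m$ matrix of distinct noncommuting variables requires $m$
nested inversions. The case $m=2$ yields the lower bound for a single formula that
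is valid in all matrix sizes. It does not cover a formula designed for one size,
because matrices of a fixed size satisfy additional identities.

Two of the ideas that we use are well known. One is to study a noncommutative
rational expression through its poles, as in \cite{KV,Ramani}. The other is the
leading term argument showing that a skew polynomial ring has no zero divisors
\cite{Ore}, which also underlies a standard proof of Amitsur's theorem that
generic matrices generate a domain; see \cite{Rowen} for that theorem. Our proof
of the optimality theorem assumes none of these results.

\section{Quaternion Matrices}
Let $\overline{X}$ denote the entrywise conjugate of $X\in M_n(\mathbb{C})$, so
that $jX=\overline{X}j$. A matrix $Z=A+iB+jC+kD\in M_n(\mathbb{H})$ with
$A,B,C,D$ real can be written as
\[
Z=Z_1+Z_2j,\qquad Z_1=A+iB,\quad Z_2=C+iD.
\]
For $W_1,W_2\in M_n(\mathbb{C})$ we have
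\[
Z(W_1-jW_2)=(Z_1W_1+Z_2W_2)+j\bigl(\overline{Z_2}W_1-\overline{Z_1}W_2\bigr).
\]
Suppose that $Z_1$ is invertible. Setting the right side equal to $I_n$, we see
that $Z$ is invertible exactly when $Z_1+Z_2\overline{Z_1}^{-1}\overline{Z_2}$ is,
and that $Z^{-1}=W_1-jW_2$ with
\begin{equation}\label{eq:W}
W_1=\bigl(Z_1+Z_2\overline{Z_1}^{-1}\overline{Z_2}\bigr)^{-1},\qquad
W_2=\overline{Z_1}^{-1}\overline{Z_2}\,W_1.
\end{equation}
This is the inversion formula of \cite{CUY}. We call $(Z_1,Z_2)$
\emph{admissible} if both $Z_1$ and $Z_1+Z_2\overline{Z_1}^{-1}\overline{Z_2}$ are
invertible, that is, if \eqref{eq:W} is defined.

\section{Inverting Quaternion Matrices}\label{sec:inverting}

\subsection{The Frobenius algorithm and the model}
An \emph{algorithm} is a finite sequence of operations in $M_n(\mathbb{C})$
starting from $Z_1$, $Z_2$ and $I_n$. Each operation is an addition, a
multiplication, a multiplication by a complex constant, a conjugation or an
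inversion. The sequence and its constants may depend on $n$, but not on the input.
This is the model used in the proof of \cite[Theorem~4.4]{CUY}. An algorithm
\emph{runs} on an input if every matrix that it has to invert is invertible. It
\emph{computes} $W_1$ if it runs and returns $W_1$ on every admissible input, and
it computes $Z^{-1}$ if it computes both $W_1$ and $W_2$.

Algorithm~\ref{alg:frobenius} computes $Z^{-1}$ with one addition and two
inversions.\footnote{The algorithm in \cite{CUY} has a second case, for invertible
$Z_2$. That problem is equivalent to the one treated here, since multiplication by
$j$ exchanges the two complex components of a quaternion matrix up to sign and
conjugation.}
\begin{algorithm}[!htbp]
\caption{Frobenius inversion over $M_n(\mathbb{C})$ \cite{CUY}}
\label{alg:frobenius}
\begin{algorithmic}[1]
\Require an admissible pair $(Z_1,Z_2)$
\Ensure $W_1,W_2$ such that $(Z_1+Z_2j)^{-1}=W_1-jW_2$
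\State $U\gets\overline{Z_1}^{-1}\overline{Z_2}$
\State $W_1\gets(Z_1+Z_2U)^{-1}$
\State $W_2\gets UW_1$
\end{algorithmic}
\end{algorithm}

If an algorithm has only one inversion, then the matrix that it inverts is
\begin{equation}\label{eq:F}
F=f(Z_1,Z_2,\overline{Z_1},\overline{Z_2})
\end{equation}
for some noncommutative polynomial $f$ with complex coefficients. If it has no
inversion, we put $f=1$. In either case the algorithm runs on the open set where
$F$ is invertible, and its output is continuous on that set.

\subsection{Optimality}
The proof rests on one lemma.

\begin{lemma}\label{lem:singular}
Let $f$ be a complex noncommutative polynomial in four variables with
$f(1,0,1,0)\ne 0$. Then there are $X,Y\in M_2(\mathbb{C})$ such that $X$ and
$f(X,Y,\overline{X},\overline{Y})$ are invertible and
$Y\overline{X}^{-1}\overline{Y}=-X$.
\end{lemma}

\begin{proof}
For $a,b\in\mathbb{R}$ and $t\in\mathbb{C}$ with $|t|=1$, let
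\[
X=\begin{bmatrix}a^2&0\\0&b^2\end{bmatrix},\qquad
T=t\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad Y=ab\,T.
\]
Then $\overline{X}=X$ and $\overline{Y}=-ab\,T^{-1}$. Moving $T$ or $T^{-1}$ past
a diagonal matrix exchanges its two diagonal entries. In particular,
$Y\overline{X}^{-1}\overline{Y}=-a^2b^2\,TX^{-1}T^{-1}=-X$ whenever $ab\ne 0$.

Moving all powers of $T$ to the right in each monomial of $f$ gives a finite sum
\begin{equation}\label{eq:expansion}
f(X,Y,\overline{X},\overline{Y})=\sum_{m\in\mathbb{Z}}
\begin{bmatrix}p_m(a,b)&0\\0&p_m(b,a)\end{bmatrix}T^m,
\qquad p_m\in\mathbb{C}[a,b].
\end{equation}
At $(a,b)=(1,0)$ the upper left entry of this matrix is $f(1,0,1,0)\ne 0$, so some
$p_m$ is nonzero. Take the largest such $m$. The determinant of
\eqref{eq:expansion} is a Laurent polynomial in $t$, in which the coefficient of
$t^{2m}$ is the nonzero polynomial $p_m(a,b)\,p_m(b,a)$. Choose nonzero reals $a,b$
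at which this coefficient does not vanish. The determinant then vanishes for only
finitely many $t$, and we choose any other $t$ on the unit circle.
\end{proof}

\begin{theorem}\label{thm:optimality}
Let $n\ge 2$. Every algorithm that computes
$W_1=\bigl(Z_1+Z_2\overline{Z_1}^{-1}\overline{Z_2}\bigr)^{-1}$ on all admissible
pairs of $n\times n$ matrices has at least one addition and at least two
inversions. Hence no algorithm computes $Z^{-1}$ with fewer complex matrix
inversions than Algorithm~\ref{alg:frobenius}.
\end{theorem}

Each of the two bounds holds with no limit on the number of other operations.

\begin{proof}
On the admissible inputs $(I_n,sI_n)$ with $s>0$, an algorithm without additions
produces only matrices $cs^mI_n$, where $c\in\mathbb{C}$ and $m\in\mathbb{Z}$ do not
depend on $s$. Since $W_1=(1+s^2)^{-1}I_n$, an addition is necessary.

Suppose now that there is at most one inversion, and let $f$ and $F$ be as in
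\eqref{eq:F}. The algorithm runs on $(I_n,0)$, so $f(1,0,1,0)\ne 0$. Take $X$ and
$Y$ from Lemma~\ref{lem:singular} and consider the block diagonal inputs
\[
Z_1=X\oplus I_{n-2},\qquad Z_2=sY\oplus 0,\qquad 0\le s\le 1.
\]
At $s=1$ the matrix $F=f(X,Y,\overline{X},\overline{Y})\oplus f(1,0,1,0)I_{n-2}$ is
invertible, so the output has a finite limit as $s\to 1$. But for $s<1$ the input
is admissible and
\[
W_1=(1-s^2)^{-1}X^{-1}\oplus I_{n-2},
\]
which is unbounded as $s\to 1$. This is a contradiction.
\end{proof}

\section{Comparison with existing arguments}\label{sec:comparison}

\subsection{The original argument}
The proof in \cite{CUY} first merges the inverses of $F$ and $\overline{F}$ into
one. It then restricts to real $Z_1,Z_2$ and extends the resulting identity to
complex matrices by a density lemma. Finally it invokes \cite[Lemma~4.2]{CUY},
attributed to \cite{DLY}, according to which $(A+BA^{-1}B)^{-1}$ needs two
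inversions over any field. The proof above uses none of these steps.

The last step is in fact not valid over $\mathbb{C}$, where it is applied. Suppose
that $A$ and $A+BA^{-1}B$ are invertible. Since
$A+BA^{-1}B=(A+iB)A^{-1}(A-iB)$, the matrix $M=(A+iB)(A-iB)$ is invertible, and
\[
(A+BA^{-1}B)^{-1}=\tfrac12\bigl[(A+iB)^{-1}+(A-iB)^{-1}\bigr]
=\tfrac12\bigl[(A-iB)M^{-1}+M^{-1}(A+iB)\bigr].
\]
The right side has one inversion. This case lies outside
\cite[Theorem~2.5]{DLY}, which would require $x^2+1$ to be irreducible over the
base field. The identity also shows that real inputs alone cannot give the lower
bound, which explains the complex parameter $t$ in Lemma~\ref{lem:singular}.

\subsection{The hypotheses}
The statement in \cite{CUY} does not specify the size, or the inputs on which an
algorithm has to run. The condition $n\ge 2$ is necessary, because
$W_1=\overline{Z_1}(Z_1\overline{Z_1}+Z_2\overline{Z_2})^{-1}$ when $n=1$.

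The condition on the inputs can be weakened: it is enough that the algorithm
return $W_1$ in a neighborhood of $(I_n,0)$. Indeed, the output and $W_1$ are
rational functions of the real coordinates of the input, so they then agree
wherever both are defined, and the proof goes through unchanged. For a fixed size,
however, correctness on generic inputs is not enough.

\begin{proposition}\label{prop:generic}
For each $n$ there is an algorithm, depending on $n$, that has one inversion and
returns $W_1$ on a dense open set of inputs of size $n$.
\end{proposition}

\begin{proof}
We use the following classical theorem \cite[Section~3.2]{Rowen}. Let $R$ be the
unital $\mathbb{C}$-algebra generated by two or more $n\times n$ matrices whose
entries are independent indeterminates. Then the central elements of $R$ are scalar
matrices, and the matrices $pc^{-1}$, with $p\in R$ and $c\ne 0$ central in $R$,
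form a division ring. The $4n^2$ entries of $Z_1,Z_2,\overline{Z_1},\overline{Z_2}$
are algebraically independent functions of the input, so the theorem applies to
these four matrices. It gives $W_1=pc^{-1}$ with $p,c\in R$, and this formula is
valid on all admissible inputs where $c\ne 0$.
\end{proof}

If the same algorithm must serve all sizes, then correctness on generic inputs
does force two inversions. This is the version that follows from Reutenauer's
theorem. It too has a short direct proof, which gives a degree bound as well. We
evaluate on weighted shifts, a device familiar from noncommutative identity testing
\cite{FS}.

\begin{proposition}\label{prop:degree}
Suppose that an algorithm with at most one inversion returns $W_1$ on a nonempty
open set of inputs of size $n$. Then the polynomial $f$ in \eqref{eq:F} has degree
greater than $n$. In particular, no single algorithm has this property for
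infinitely many $n$.
\end{proposition}

\begin{proof}
Since the algorithm runs on some input, $f\ne 0$. Suppose that $d=\deg f\le n$. By
Cramer's rule, for some integer $e$ the entries of $|\det F|^{2e}W_1$ agree with
polynomials in the real coordinates on the given open set, and hence on all
admissible inputs. Let $P$ be the permutation matrix with ones in the positions
$(r,r+1)$, with indices modulo $n$. Take
$Z_1=\diag(\alpha_1,\dots,\alpha_n)P$ and $Z_2=\diag(\beta_1,\dots,\beta_n)P$. Then
\[
W_1=P^{-1}\diag\bigl(\overline{\alpha_1}/N_1,\dots,\overline{\alpha_n}/N_n\bigr),
\qquad N_r=\alpha_r\overline{\alpha_r}+\beta_r\overline{\beta_r}.
\]
We work in the complex polynomial ring in the $n$ groups of variables
$q_r=(\alpha_r,\beta_r,\overline{\alpha_r},\overline{\beta_r})$. The quadratic form
$N_1$ has rank four, so it is irreducible. It divides
$\overline{\alpha_1}(\det F\,\overline{\det F})^{e}$ and equals its own conjugate,
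so it divides $\det F$. Being homogeneous, it divides each homogeneous part of
$\det F$.

The part of $F$ of degree $d$ is $\diag(L_1,\dots,L_n)P^d$. Here $L_r$ is obtained
from the part of $f$ of degree $d$ by replacing the $\ell$th letter of each word by
the corresponding variable in $q_{r+\ell-1}$. As $d\le n$, these $d$ groups are
distinct. Thus $L_r$ is nonzero and has degree at most one in $q_1$, so $N_1$ does
not divide $L_r$. But the part of $\det F$ of degree $nd$ is $\pm L_1\cdots L_n$, a
contradiction.
\end{proof}

\section{Discussion}
We have shown that, in each size $n\ge 2$, Algorithm~\ref{alg:frobenius} has the
fewest complex inversions among the algorithms of Section~\ref{sec:inverting} that
succeed on all admissible inputs. The obstruction is already present in
$2\times 2$ matrices. The proof also shows that such an algorithm must nest its
inversions. If it inverted only polynomials $f_1,\dots,f_r$ in the input and its
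conjugate, then Lemma~\ref{lem:singular}, applied to the product $f_1\cdots f_r$,
would lead to the same contradiction.

\end{document}
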